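# EFFICIENCY OF THE NONPARAMETRIC AUTOREGRESSIVE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the autoregressive bootstrap in the model $X_t=m(X_{t-1})+\varepsilon_t$. The function $m$ is only assumed to be Lipschitz and to satisfy a drift condition. The innovations have a positive density, finite Fisher information and all moments. With suitable histogram-type estimates, the stationary moments and long-run cumulants of the bootstrap process are $\sqrt T$-consistent. For studentized smooth functions of means, the bootstrap distribution has error $O_P(1/T)$ and one-sided intervals have coverage error $O(1/T)$, as for Efron's bootstrap with independent data. After a correction by an estimated score function, the bootstrap is locally asymptotically minimax among all estimators of the sampling distribution, including the constant. No method attains the rate $1/T$ uniformly over geometrically mixing processes. If the innovation density is sufficiently regular and $m(X_t)$ has a bounded density, a smoothed version also reproduces the stationary law at rate $T^{-1/2}$ in total variation.

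*Mathematics Subject Classification.* Primary 62G09; secondary 62M10, 62G20.

*Key words and phrases.* Bootstrap, nonparametric autoregression, decoupling, Edgeworth expansion, efficiency.

## 1. INTRODUCTION

The nonparametric autoregressive bootstrap fits an autoregression function and an innovation density, and then simulates the fitted recursion. Franke, Kreiss, Mammen and Neumann (2002), henceforth FKMN, established its basic properties. The bootstrap process is geometrically mixing, and its stationary law approaches the true one at some rate $T^{-\vartheta}$. It is consistent for a least squares estimator whose limit involves the entire dependence structure. Their error bounds inherit the slow rates of curve estimation. This leaves open what it really costs not to know the autoregression function.

The benchmark is Efron's bootstrap for independent data, which estimates the law of a studentized statistic with error $O_P(1/T)$; see Hall (1992). For the block bootstrap, Götze and Künsch (1996) obtained about $T^{-3/4}$. Refinements in parametric models are due to Bose (1988) and Andrews (2005). Bertail and Clémençon (2006) reached $O_P(1/T)$ for Markov chains with a known atom, and Fernando and Zou (2021) proved second-order correctness for dynamical systems. The closest nonparametric result is that of Horowitz (2003). His Markov bootstrap has error $O(T^{-1+\epsilon})$, where a small $\epsilon$ requires a transition density with many derivatives.

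We show that, for studentized smooth functions of means, nothing is lost in the rate, not even a logarithm. We need a Lipschitz autoregression function with a drift condition, and innovations with a positive density, finite Fisher information and all moments. We find the limit law of $T$ times the bootstrap error (Theorem 4.1). We then construct a version of the bootstrap that no procedure can improve in the local minimax sense (Theorem 4.2). Optimality results of this kind go back to Beran (1982) for independent data. Under geometric mixing alone, a factor $\log T$ must be lost (Theorem 4.3).

The reason is that the bootstrap process is a much better estimator than its two ingredients (Theorems 3.1 and 3.2). Root-$T$ estimators of stationary laws are known for linear processes (Schick and Wefelmeyer, 2004a,b) and for parametric autoregression functions (Truquet, 2019). The preprint arXiv:2612.43484 treats chains with a known recursion. Escanciano and Jacho-Chávez (2012) consider nonparametric regression with independent data, and Müller, Schick and Wefelmeyer (2009) estimate the innovation law in our model. Here the unknown function is iterated, and its estimation error enters at every step.

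We borrow two ideas from semiparametric theory: the small bias of projection estimators in smooth functionals (Newey, 1994; Bickel and Ritov, 2003), and adaptation by an estimated score (Bickel, 1982). All proofs are in Section 5.

## 2. DECOUPLING OF MARKOV CHAINS: A SECOND-ORDER BOUND

FKMN compare two chains by running them together until they part. This bounds their distance by the size of the one-step error. We need to isolate the part that is linear in this error, because that part will average out.

Let $P>0$ and $P'$ be transition densities, let $\pi$ be invariant for $P$, and put
$$\Delta^2=\iint\big(\sqrt{P'(x,y)}-\sqrt{P(x,y)}\big)^2dy\,\pi(dx).$$
Let $\mathbb P$ and $\mathbb P'$ be the laws of the two paths of $n$ steps started from $\pi$. Let $\mathbb P^j$ be the law obtained by using $P'$ in step $j$ and $P$ in all other steps.

**Lemma 2.1.** *We have $\|\sqrt{\mathbb P'}-\sqrt{\mathbb P}\|_2\le n\Delta$ and*
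$$\Big\|\mathbb P'-\mathbb P-\sum_{j=1}^n(\mathbb P^j-\mathbb P)\Big\|_1\le 2n^3\Delta^2 .$$

From now on we observe $X_0,\dots,X_T$ from the stationary solution of
$$X_t=m(X_{t-1})+\varepsilon_t ,\tag{2.1}$$
where the $\varepsilon_t$ are i.i.d. with density $p$. We assume:

**(A1)** $m$ is Lipschitz, with an arbitrary constant, and $|m(x)|\le C_1+C_2|x|$ with $C_2<1$.

**(A2)** $p$ is positive and absolutely continuous, with mean zero and all moments finite. The score $\ell=-p'/p$ satisfies $J=E\ell(\varepsilon_1)^2<\infty$.

We write $\pi$ for the stationary law and for its density. Note that $p$ is bounded and Hölder continuous of order $1/2$, and that $\|\pi'\|_1\le\|p'\|_1\le\sqrt J$. Throughout, $L=\lceil\log^2T\rceil$.

**Definition 2.1.** A quantity is *negligible* if it is $O(T^{-\lambda})$ for every $\lambda$. An event is *overwhelming* if its complement has negligible probability. We write $Z_T=\widetilde O(a_T)$ if $\{|Z_T|\le T^\delta a_T\}$ is overwhelming for every $\delta>0$.

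If $Z_T$ depends on a nonrandom index, the probability bounds are meant uniformly in that index. They then hold simultaneously for polynomially many indices.

**Definition 2.2.** A sequence of possibly random pairs $(m_T,p_T)$ is *stable* if, for suitable constants with $C_2'<1$ and $c_R>0$, each of the following events is overwhelming ($k,R=1,2,\dots$):
$$|m_T(x)|\le C_1'+C_2'|x|\ \text{ for all }x,\qquad \|p_T\|_\infty\le C,\qquad \int|e|^kp_T(e)\,de\le M_k,\qquad \inf_{[-R,R]}p_T\ge c_R .$$

The chain generated by a stable pair has a unique stationary law $\pi_T$, with bounded moments, and
$$\|P_T^n(x,\cdot)-\pi_T\|_1\le C(1+|x|)\rho^n\tag{2.2}$$
with fixed $C$ and $\rho<1$; see Theorem 2.1 of FKMN or Baxendale (2005). Its $\beta$-mixing coefficients therefore decay geometrically. We write $E_T$ for expectation under this stationary chain.

Call $F=F_T(X_0,\dots,X_n)$ *moderate* if $F_T$ is locally Lipschitz and, for a fixed $c$,
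$$n\le\log^cT,\qquad |F_T(x)|+|\nabla F_T(x)|\le(\log T)^c(1+|x|)^c .$$
Let $\mathcal U$ be the Hilbert space of square integrable $u(X_0,X_1)$ with $E(u\mid X_0)=0$, and put $u_j=u(X_{j-1},X_j)$. The *gradient* $G_F\in\mathcal U$ is defined by
$$E[G_Fu]=\sum_{j\le n}E[Fu_j],\qquad u\in\mathcal U ;$$
compare Greenwood and Wefelmeyer (1995). The series converges geometrically, by Davydov's covariance inequality. For $G\in\mathcal U$ put
$$\Gamma_G(e)=E(G\mid\varepsilon_1=e),\qquad w_G(x)=E\big(G\,\ell(\varepsilon_1)\mid X_0=x\big).$$
We use the norms $\|\Gamma\|_{BL}=\|\Gamma\|_\infty+\operatorname{Lip}\Gamma$ and $\|w\|_*=\|w\|_\infty+\|(w\pi)'\|_1$. The last term denotes the total variation of the function $w\pi$.

**Lemma 2.2.** *Assume (A1) and (A2). Let $(m_T,p_T)$ be stable, and suppose that for some $r=T^{-\vartheta}$*
$$\|m_T-m\|_{L^2(\pi)}+\|\sqrt{p_T}-\sqrt p\|_2=\widetilde O(r).\tag{2.3}$$
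*Then $\|\sqrt{\pi_T}-\sqrt\pi\|_2=\widetilde O(r)$. For moderate $F$ and $\delta>0$, there is a nonrandom $G\in\mathcal U$ such that $\|G-G_F\|_2$ is negligible, $\|\Gamma_G\|_{BL}+\|w_G\|_*=O(T^\delta)$, and*
$$E_TF-EF=\int\Gamma_G\,(p_T-p)+\int w_G\,(m_T-m)\,d\pi+\widetilde O(T^\delta r^2).$$

## 3. THE BOOTSTRAP PROCESS AS AN ESTIMATOR

### 3.1. Root-$T$ consistency

Given estimates $\widehat m$ and $\widehat p$, the bootstrap process is the stationary solution of
$$X_t^*=\widehat m(X_{t-1}^*)+\varepsilon_t^*,$$
where the $\varepsilon_t^*$ are i.i.d. with density $\widehat p$. Stars denote its characteristics. On the exceptional event where there is no unique stationary solution, they are defined arbitrarily.

We first state general conditions, which are verified in Section 3.2.

**(A3)** The pair $(\widehat m,\widehat p)$ is stable and satisfies (2.3) with $r=T^{-\vartheta}$, where $1/4<\vartheta\le1/2$. There are nonrandom functions $\psi_T\to\psi$ in $L^2(p)$, with $E\psi_T(\varepsilon_1)=0$ and $\sup_e|\psi_T(e)|/(1+|e|)=\widetilde O(1)$, such that:

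(i) for nonrandom $w$ with $\|w\|_*\le1$ and $\int w\,d\pi=0$,
$$\int w(\widehat m-m)\,d\pi=\frac1T\sum_{t=1}^Tw(X_{t-1})\psi_T(\varepsilon_t)+\widetilde O(r^2);$$

(ii) for nonrandom $\Gamma$ with $\|\Gamma\|_{BL}\le1$,
$$\int\Gamma\widehat p+E[\Gamma\ell(\varepsilon_1)]\int(\widehat m-m)\,d\pi=\frac1T\sum_{t=1}^T\Gamma(\varepsilon_t)+\widetilde O(r^2).$$

Define a bounded operator on $\mathcal U$ by
$$D_\psi G=\Gamma_G(\varepsilon_1)+\big(w_G(X_0)-Ew_G(X_0)\big)\psi(\varepsilon_1).$$

Let $Y_t=f(X_{t-1},X_t)\in\mathbb R^d$, where $f$ is locally Lipschitz with polynomially bounded gradient. A *long-run cumulant* of order $k$ is a sum
$$\kappa=\sum_{t_2,\dots,t_k\in\mathbb Z}\operatorname{cum}\big(Y_0^{i_1},Y_{t_2}^{i_2},\dots,Y_{t_k}^{i_k}\big).$$
Orders one and two give stationary means and long-run covariances. The gradient $G_\kappa\in\mathcal U$ is defined by
$$E[G_\kappa u]=\sum_{t_2,\dots,t_k,j}\operatorname{cum}\big(Y_0^{i_1},\dots,Y_{t_k}^{i_k},u_j\big).\tag{3.1}$$

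**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) For moderate $F$,*
$$E^*F-EF=\frac1T\sum_{t=1}^T(D_{\psi_T}G_F)_t+\widetilde O(r^2)=\widetilde O(T^{-1/2}).$$

*(ii) For every long-run cumulant, $\kappa^*-\kappa$ has the same expansion with $G_\kappa$ in place of $G_F$, and the summands are $\widetilde O(1)$. Jointly for finitely many cumulants,*
$$\sqrt T(\kappa^*-\kappa)\Rightarrow N\big(0,\|D_\psi G_\kappa\|_2^2\big).$$

### 3.2. Estimators that satisfy the conditions

Divide the line into cells $I$ of length $h=T^{-1/3}$, and let $N_I=\#\{1\le t\le T:X_{t-1}\in I\}$. Write $\langle\cdot\rangle_I$ for the average over these $t$, and $\langle\cdot\rangle$ for the average over all $t$. A cell is *full* if $N_I\ge T^{1/50}$.

Our estimates of $m$ vanish on the cells that are not full. Their values are rounded to multiples of $1/T$, which simplifies the proofs.

The first estimate is the regressogram, $\widehat m_0=\langle X_t\rangle_I$ on a full cell $I$. Let $e_t=X_t-\widehat m_0(X_{t-1})$.

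The second corrects it by an estimate of $\ell/J$, obtained by penalized least squares in the manner of Cox (1985). List the functions $\cos(\xi\,\cdot)$ and $\sin(\xi\,\cdot)$, $\xi\in\mathbb Q$, so that the $j$th has $|\xi|\le j$. Let $\omega$ be the vector of the first $M=\lceil\log T\rceil$ of them, and put
$$\widehat S=\langle\omega(e_t)\omega(e_t)^\top\rangle+M^{-1}\mathrm{Id},\qquad \widehat s=\langle\omega'(e_t)\rangle,\qquad \widehat c=\frac{\widehat S^{-1}\widehat s}{\widehat s^\top\widehat S^{-1}\widehat s},$$
with $\widehat c=0$ if $\widehat s=0$. On a full cell $I$, set
$$\widehat m_1=\widehat m_0+\widehat c^\top\big(\langle\omega(e_t)\rangle_I-\langle\omega(e_t)\rangle\big).$$

For either choice of $\widehat m$, let $\widehat p_0$ be the histogram of the residuals $X_t-\widehat m(X_{t-1})$ on the same cells. The residuals need not be centered.

**Lemma 3.1.** *Assume (A1) and (A2). Then (A3) holds with $r=r_0:=T^{-1/3+1/100}$, for $(\widehat m_0,\widehat p_0)$ with $\psi(e)=e$, and for $(\widehat m_1,\widehat p_0)$ with $\psi=\ell/J$.*

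The width $T^{-1/3}$ is the usual one for estimating a Lipschitz function, so no undersmoothing is involved.

For the stationary density we need a further condition.

**(A4)** $p$ has four bounded and integrable derivatives, $\ell$ grows at most polynomially, and $m(X_0)$ has a bounded density $\nu$.

Let $K$ be a symmetric $C^1$ kernel supported by $[-1,1]$, with $\int K=1$ and $\int x^2K(x)\,dx=0$. Put $b=T^{-1/7}$, $K_b=K(\cdot/b)/b$, and
$$\widetilde p=K_b*\widehat p_0,\qquad \widehat p_1=\widetilde p_+\Big/\int\widetilde p_+ .$$

**Theorem 3.2.** *Assume (A1), (A2) and (A4), and use $\widehat p_1$ together with $\widehat m_0$ or $\widehat m_1$. Then (A3) holds with $r=T^{-2/7}$ and $\psi$ as in Lemma 3.1. Moreover, $\sqrt T(\pi^*-\pi)$ converges in distribution in $L^1(\mathbb R)$ to a centered Gaussian element. In particular,*
$$\sup_{B\ \mathrm{measurable}}|\pi^*(B)-\pi(B)|=O_P(T^{-1/2}).$$

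*Remark 1.* Some condition on $m(X_0)$ is needed, since a constant $m$ leaves us with ordinary density estimation. The density $\nu$ is bounded if $m$ has finitely many monotone pieces with slopes bounded away from zero. It is unbounded if $m$ has a smooth extremum. Condition (A4) is not needed in Section 4.

## 4. APPLICATION TO STUDENTIZED STATISTICS

### 4.1. The error of the bootstrap

Let $\mu=EY_0$, $\Sigma=\sum_k\operatorname{Cov}(Y_0,Y_k)$ and $\overline Y=T^{-1}\sum_{t=1}^TY_t$. The parameter of interest is $g(\mu)$.

**(A5)** $f$ is infinitely differentiable with polynomially bounded gradient, $g$ is infinitely differentiable near $\mu$, and $\sigma^2=\nabla g(\mu)^\top\Sigma\nabla g(\mu)>0$.

The least squares estimator in Section 4.2 of FKMN is the case $f(x,y)=(y\,m_o(x),m_o(x)^2)$ and $g(\mu)=\mu_1/\mu_2$, for smooth $m_o$.

We studentize with a truncated lag window:
$$t_T=\frac{\sqrt T\,\big(g(\overline Y)-g(\mu)\big)}{\big(\nabla g(\overline Y)^\top\widehat\Sigma\,\nabla g(\overline Y)\big)^{1/2}},\qquad \widehat\Sigma=\frac1T\sum_{|s-t|\le L}(Y_s-\overline Y)(Y_t-\overline Y)^\top .$$
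We set $t_T=0$ where this is undefined. Let $H_T$ be the distribution function of $t_T$. Let $H_T^*$ be that of its bootstrap version $t_T^*$, which is centered at $g(\mu^*)$.

Put $a=\nabla g(\mu)/\sigma$ and $A=\nabla^2g(\mu)/\sigma$, and let $\kappa_3$ be the third long-run cumulant of $a^\top Y_t$. Define
$$k_1=\tfrac12\operatorname{tr}(A\Sigma)-\tfrac12\kappa_3-a^\top\Sigma A\Sigma a,\qquad k_3=-2\kappa_3-3a^\top\Sigma A\Sigma a,$$
$$q_1(x)=-k_1-k_3(x^2-1)/6 .$$

Edgeworth expansions under dependence are due to Götze and Hipp (1983) and, for studentized statistics, to Götze and Künsch (1996) and Lahiri (2010). We need a version for processes that vary with $T$, and we prove it directly. As usual, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Lemma 4.1.** *For each $T$, let $(X_t)$ be a stationary Markov chain of order at most $\log T$. Suppose that, with constants independent of $T$:*

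*(a) $\beta(n)\le C\rho^n$ with $\rho<1$, and every moment of $X_0$ is bounded;*

*(b) $(\mu,\Sigma)$ lies in a sufficiently small neighborhood of a fixed point at which (A5) holds;*

*(c) for each $R$, the density of $(X_{-1},X_1)$ is bounded away from zero on $[-R,R]^2$. So is the conditional density of $X_0$ on $[-R,R]$, given all other variables, whenever $|X_{\pm1}|\le R$ and $|X_t|\le T^{1/4}$ for $0<|t|\le\log T$.*

*Then, uniformly in $x$,*
$$H_T(x)=\Phi(x)+T^{-1/2}q_1(x)\varphi(x)+T^{-1}q_2(x)\varphi(x)+\widetilde O(T^{-3/2}).\tag{4.1}$$
*Here $q_2$ is an odd polynomial of bounded degree. Its coefficients are polynomials in smooth functions of $(\mu,\Sigma)$ and in expectations of moderate functions. These polynomials do not depend on the process, and have bounded degree and $\widetilde O(1)$ coefficients, each of size $\widetilde O(1)$. For a given exponent $\delta$, the remainder bound involves only finitely many of the constants.*

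*In model (2.1), under (A1), (A2) and (A5), let $U=T^{-1/2}\sum_{t=1}^Tu_t$. Here $u\in\mathcal U$ may depend on $T$, with $\|u\|_2=O(1)$ and $u_t=\widetilde O(1)$. Then*
$$\sup_x|P(t_T+U/T\le x)-H_T(x)|=O(1/T).\tag{4.2}$$

The numbers $k_1$ and $k_3$ are smooth functions of long-run cumulants. Let $G_1$ and $G_3$ be their gradients, obtained from (3.1) by the chain rule. Let $(N_1,N_3)$ be centered normal with the covariance matrix of $(D_\psi G_1,D_\psi G_3)$, and put
$$\mathbb W_\psi(x)=-\big(N_1+N_3(x^2-1)/6\big)\varphi(x).$$

**Theorem 4.1.** *Assume (A1), (A2) and (A5). Use the estimators of Lemma 3.1, or any others satisfying (A3).*

*(i) $T(H_T^*-H_T)\Rightarrow\mathbb W_\psi$ in the supremum norm. In particular, $\|H_T^*-H_T\|_\infty=O_P(1/T)$.*

*(ii) $\sup_x\big|P^*(|t_T^*|\le x)-P(|t_T|\le x)\big|=\widetilde O(T^{-3/2})$.*

*(iii) If $x_\alpha^*$ is the $\alpha$-quantile of $H_T^*$, where $0<\alpha<1$, then $P(t_T\le x_\alpha^*)=\alpha+O(1/T)$.*

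### 4.2. Lower bounds

Let $\mathcal T\subset\mathcal U$ consist of the functions
$$u=\gamma(\varepsilon_1)+v(X_0)\ell(\varepsilon_1),$$
where $\gamma$ and $v$ are bounded and Lipschitz, with $E\gamma(\varepsilon_1)=Ev(X_0)=0$. A subscript $u$ refers to the stationary chain generated by
$$m+T^{-1/2}v\qquad\text{and}\qquad p\,(1+T^{-1/2}\gamma).\tag{4.3}$$
For large $T$ this chain satisfies (A1) and (A2), once the innovation mean is moved into the autoregression function.

**Theorem 4.2.** *Assume (A1), (A2) and (A5). Let $l\ge0$ be bounded, continuous and nondecreasing. Every sequence of estimators $\widehat H_T$ satisfies*
$$\sup_{\mathcal I\subset\mathcal T\ \mathrm{finite}}\ \liminf_{T\to\infty}\ \max_{u\in\mathcal I}E_u\,l\big(T\|\widehat H_T-H_{T,u}\|_\infty\big)\ \ge\ E\,l\big(\|\mathbb W_{\ell/J}\|_\infty\big).$$
*Equality holds for the bootstrap based on $(\widehat m_1,\widehat p_0)$. In the same sense, with rate $\sqrt T$, each of its long-run cumulants $\kappa^*$ is an efficient estimator of $\kappa$.*

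*Remark 2.* We have
$$\|D_\psi G\|_2^2=E\Gamma_G(\varepsilon_1)^2+\operatorname{Var}w_G(X_0)\cdot E\psi(\varepsilon_1)^2 .$$
The last factor is $\operatorname{Var}\varepsilon_1$ for $\widehat m_0$ and $1/J$ for $\widehat m_1$. Plain local averaging is therefore efficient for a given functional exactly when $p$ is normal or $w_G$ is constant.

The rate $1/T$ cannot be improved whenever $\mathbb W_{\ell/J}\ne0$. This holds, for example, for the sample mean when $m$ is linear. In that case $\kappa_3$ is the skewness of $p$, whose gradient is a nonzero cubic polynomial.

Our last result shows that the autoregressive structure is needed for this rate.

**Theorem 4.3.** *Let $t_T$ be the studentized sample mean. There is $c>0$ with the following property. For all large $T$, there is a stationary autoregression of order at most $\log T$, with standard normal innovations, an autoregression function bounded by one, and $\beta(n)\le e^{-n}$, such that every estimator $\widehat H_T$ satisfies*
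$$P\Big(|\widehat H_T(0)-H_T(0)|\ge c\,\frac{\log T}T\Big)\ge\frac14$$
*either under this process or under Gaussian white noise.*

## 5. PROOFS

Throughout, $\delta>0$ is arbitrarily small and may change from line to line.

*Proof of Lemma 2.1.* Work under $\mathbb P$. Let $1+b_j=\sqrt{P'/P}\,(X_{j-1},X_j)$ and $1+a_j=\prod_{i\le j}(1+b_i)$. Then $\|b_j\|_2=\Delta$. Given the past, $(1+b_j)^2$ has mean one, while $b_j^2$ and $|2b_j+b_j^2|$ have means at most two.

From $a_j=a_{j-1}(1+b_j)+b_j$ we get $\|a_j\|_2\le j\Delta$, which is the first claim.

The signed measure in the second claim has $\mathbb P$-density
$$\sum_{j=1}^n(2a_{j-1}+a_{j-1}^2)(2b_j+b_j^2).$$
Write $a=a_{j-1}$ and $b=b_j$. Since $2|a|\le1+a^2$, the $j$th term has $L^1$ norm at most
$$4E|ab|+E(1+a^2)b^2+Ea^2|2b+b^2|\le4\|a\|_2\Delta+\Delta^2+4\|a\|_2^2\le(2j-1)^2\Delta^2 .$$
Summing over $j$ completes the proof. $\square$

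*Proof of Lemma 2.2.* Finite Fisher information gives
$$\|\sqrt{p(\cdot-d)}-\sqrt p\|_2\le|d|\sqrt J/2.\tag{5.1}$$
Hence $\Delta=\widetilde O(r)$ for the two transition densities. Start both chains from $\pi$ at time $-L$. By (2.2), the law of the perturbed chain from time $0$ on differs negligibly from its stationary law. The first claim now follows from Lemma 2.1.

Clip the arguments of $F$ at a small power of $T$, so that the resulting function $\overline F$ has $\|\overline F\|_{BL}=O(T^{\delta/2})$. Every moment of $F-\overline F$ is negligible under both chains. Put
$$G(x,y)=\sum_{-L<j\le n}\Big\{E(\overline F\mid X_{j-1}=x,X_j=y)-E(\overline F\mid X_{j-1}=x)\Big\},$$
where the conditional expectations are defined by integrating the densities. Then $E[Gu]=\sum_{-L<j\le n}E[\overline Fu_j]$, so $\|G-G_F\|_2$ is negligible.

In the $j$th term, $y$ occurs only in $\overline F$ and in the factor $p(x_{j+1}-m(y))$. Since $m$ is Lipschitz and $\|p'\|_1<\infty$, we get $\sup_x\|G(x,\cdot)\|_{BL}=O(T^\delta)$. This bounds $\Gamma_G(e)=\int G(x,m(x)+e)\,\pi(dx)$.

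Next, write the $j$th term of $w_G(x)\pi(x)$ as an integral over the path, with $x_{j-1}=x$ and $x_j=m(x)+e$. The $j$th transition density is replaced by $-p'(e)$. The variable $x$ then occurs in three places:

- in $\overline F$;
- in $p(x-m(x_{j-2}))$, or in $\pi(x)$ for the first step;
- in $p(x_{j+1}-m(m(x)+e))$.

Shifting $x$ by $\eta$ in any one of them changes the term by at most $C|\eta|\,\|\overline F\|_{BL}$ in $L^1(dx)$. Also $\|w_G\|_\infty\le\sqrt J\|G\|_\infty$. Thus $\|w_G\|_*=O(T^\delta)$.

By Lemma 2.1,
$$E_TF-EF=\Psi(m_T,p_T)-\Psi(m,p)+\widetilde O(T^\delta r^2),$$
where $\Psi(\bar m,\bar p)=\iint G(x,\bar m(x)+e)\,\bar p(e)\,de\,\pi(dx)$.

Changing only $p$ in $\Psi$ gives $\int\Gamma_G(p_T-p)$. The function $z\mapsto\int G(x,z+e)p(e)\,de$ has derivative $w_G(x)$ at $z=m(x)$, and this derivative is $O(T^\delta)$-Lipschitz in $z$. Changing only $m$ therefore gives $\int w_G(m_T-m)\,d\pi+\widetilde O(T^\delta r^2)$. The mixed difference is at most
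$$O(T^\delta)\,\|m_T-m\|_{L^1(\pi)}\|p_T-p\|_1=\widetilde O(T^\delta r^2).\qquad\square$$

*Proof of Theorem 3.1.* (i) Take $G$ from Lemma 2.2. We have $E\Gamma_G(\varepsilon_1)=0$ and $Ew_G(X_0)=E[\Gamma_G\ell(\varepsilon_1)]$. Apply (A3)(i) to $w_G-Ew_G(X_0)$ and (A3)(ii) to $\Gamma_G$, and add the results. This gives the expansion with $G$.

Its summands are martingale differences bounded by $O(T^\delta)(1+|\varepsilon_t|)$. Their average is thus $\widetilde O(T^{\delta-1/2})$, by Burkholder's inequality. Markov's inequality allows us to replace $G$ by $G_F$, and $\delta$ is arbitrary.

(ii) Split the time indices of a cumulant at their largest gap and apply Davydov's inequality. The cumulants in (3.1) are then bounded by $C\|u\|_2\rho_1^{D}$, where $D$ is the diameter of the indices and $\rho_1<1$. Only $u\in L^2$ is needed, because $Y_t$ has all moments. So $G_\kappa$ is well defined.

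The same bound shows that restricting to $|t_i|\le L$ changes $\kappa$, $\kappa^*$ and $G_\kappa$ negligibly. The restricted sum is a polynomial in $\widetilde O(1)$ expectations of moderate functions. Insert (i) and linearize, with error $\widetilde O(1/T)$.

Under the change of measure $1+\eta u_j$, the derivative of a joint cumulant at $\eta=0$ is the joint cumulant with $u_j$ appended. The gradient of the linear term is therefore the restricted version of (3.1). This proves the expansion.

Finally, $D_{\psi_T}G_\kappa\to D_\psi G_\kappa$ in $\mathcal U$ and $2\vartheta>1/2$. The central limit theorem for stationary ergodic martingale differences gives the limit law. $\square$

*Proof of Lemma 3.1.* (i) *Preliminaries.* With overwhelming probability, all $X_t$ and $\varepsilon_t$ lie in $[-T^\delta,T^\delta]$. The complement contributes negligibly to all moments of $\pi$ and $p$. So only $O(T^\delta/h)$ cells matter.

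We use two bounds for nonrandom functions $\zeta$. If $|\zeta(x,e)|\le1+|e|$ on $I\times\mathbb R$, then
$$\sum_{t:X_{t-1}\in I}\Big\{\zeta(X_{t-1},\varepsilon_t)-\int\zeta(X_{t-1},e)p(e)\,de\Big\}=\widetilde O(\sqrt{N_I}).\tag{5.2}$$
To see this, apply Burkholder's inequality to the first $N$ visits to $I$, for each $N\le T$. If $|\zeta|$ is bounded by a fixed polynomial, then
$$\sum_{t=1}^T\{\zeta(X_{t-1},\varepsilon_t)-E\zeta\}=\widetilde O\big(\sqrt{T\,E\zeta^2}+1\big).\tag{5.3}$$
To see this, split the times into $L$ progressions of step $L$. Each is within negligible total variation of an independent sequence. Then truncate and apply Bernstein's inequality.

By (5.3), $N_I+1$ and $T\pi(I)+1$ agree up to a factor $\widetilde O(1)$. The cells that are not full therefore have mass $\widetilde O(T^{1/50}/(Th))=\widetilde O(r_0^2)$, both under $\pi$ and empirically. They contribute $\widetilde O(r_0^2)$ to the averages below. For full cells put $\rho_I=N_I^{-1/2}+r_0$. Then
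$$\sum_{I\ \mathrm{full}}\big(\pi(I)+N_I/T\big)\rho_I^2=\widetilde O(r_0^2).\tag{5.4}$$

(ii) *Expansion of $\widehat m$.* We claim that, on every full cell,
$$\widehat m=\langle m(X_{t-1})\rangle_I+\langle\psi_T(\varepsilon_t)\rangle_I+a_T+\widetilde O(\rho_I^2),\tag{5.5}$$
where $a_T=\widetilde O(r_0)$ does not depend on $I$. By (5.2), this implies $\sup_I|\widehat m-m|=\widetilde O(\rho_I)$. That gives the growth bound in Definition 2.2. Together with (5.4), it also gives $\|\widehat m-m\|=\widetilde O(r_0)$ in $L^2(\pi)$ and in the empirical $L^2$ norm.

For $\widehat m_0$, (5.5) holds with $\psi_T(e)=e$ and $a_T=0$.

For $\widehat m_1$, define $S,s,c$ like $\widehat S,\widehat s,\widehat c$, with expectations under $p$ in place of averages. Integration by parts gives $s=E[\omega\ell]$. Hence $S^{-1}s$ minimizes
$$z\mapsto E(z^\top\omega-\ell)^2+|z|^2/M .$$
Trigonometric polynomials with rational frequencies are dense in $L^2(p)$, so the minimum tends to zero. It follows that $s^\top S^{-1}s\to J$ and
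$$\psi_T:=c^\top\overline\omega\to\ell/J\quad\text{in }L^2(p),\qquad\text{where }\overline\omega=\omega-E\omega(\varepsilon_1).$$
Since $\|S^{-1}\|\le M$, the result for $\widehat m_0$ gives $|c|=\widetilde O(1)$, $|\widehat c-c|=\widetilde O(r_0)$ and $a_T:=-\widehat c^\top\langle\overline\omega(e_t)\rangle=\widetilde O(r_0)$.

On a full cell, $\widehat m_0-m$ is a constant of size $\widetilde O(\rho_I)$ plus a nonrandom function of size $O(h)$. Taylor's formula and (5.2) yield
$$\langle\overline\omega(e_t)\rangle_I=\langle\overline\omega(\varepsilon_t)\rangle_I-s\,\big(\widehat m_0-\langle m(X_{t-1})\rangle_I\big)+\widetilde O(\rho_I^2).$$
This vector is $\widetilde O(\rho_I)$, so we may multiply it by $c^\top$ instead of $\widehat c^\top$. Since $c^\top s=1$, (5.5) follows.

(iii) *Proof of (A3)(i).* Let $\overline w$ be the $\pi$-average of $w$ on each cell. The function $(w-\overline w)\pi$ integrates to zero on each cell, so
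$$\|w-\overline w\|_{L^1(\pi)}\le h\big(\|(w\pi)'\|_1+\|w\|_\infty\|\pi'\|_1\big)=O(h).$$
Since $\widehat m-m$ oscillates by $O(h)$ on a cell, $\int(w-\overline w)(\widehat m-m)\,d\pi=O(h^2)$.

On each full cell, apply (5.3) separately to the constant part and to the nonrandom part of $\widehat m-m$. The total error is $\widetilde O(\sum_I\rho_I\sqrt{N_I}/T)$. By (5.4),
$$\int\overline w(\widehat m-m)\,d\pi=\big\langle\overline w(X_{t-1})\,(\widehat m-m)(X_{t-1})\big\rangle+\widetilde O(r_0^2).\tag{5.6}$$
This also holds for $\overline w\equiv1$.

Now insert (5.5). The term with $a_T$ is $\widetilde O(r_0^2)$, because $\int\overline w\,d\pi=0$. By (5.3), replacing $\overline w$ by $w$ in $\langle\overline w(X_{t-1})\psi_T(\varepsilon_t)\rangle$ costs $\widetilde O(\sqrt{h/T})=\widetilde O(r_0^2)$.

(iv) *Proof of (A3)(ii).* Let $\overline\Gamma$ be the Lebesgue average of $\Gamma$ on each cell, and let $d_t=(\widehat m-m)(X_{t-1})$. Then $\int\Gamma\widehat p_0=\langle\overline\Gamma(\varepsilon_t-d_t)\rangle$.

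For each cell $I$ and each multiple $z$ of $1/T$ in $[-T,T]$, apply (5.2) to $\overline\Gamma(e+m(x)-z)-\Gamma(e)$. This function is bounded by $h+\sup_I|m-z|$. We may then take for $z$ the value of $\widehat m$ on $I$. By (5.4),
$$\int\Gamma\widehat p_0-\langle\Gamma(\varepsilon_t)\rangle=\Big\langle\int\{\overline\Gamma(e-d_t)-\Gamma(e)\}p(e)\,de\Big\rangle+\widetilde O(r_0^2).$$
The function $\overline\Gamma-\Gamma$ is $O(h)$ and integrates to zero on cells. Replacing $\overline\Gamma$ by $\Gamma$ therefore costs $O(h^2\|p'\|_1)$. The inner integral then equals $-d_tE[\Gamma\ell(\varepsilon_1)]+O(d_t^2)$. It remains to use (5.6) with $\overline w\equiv1$.

(v) *The Hellinger bound and stability.* Fix a nonrandom step function $z(\cdot)$. Let $n_I$ count the values $X_t-z(X_{t-1})$ in $I$. Let $Q_I$ be the sum over $t$ of the conditional probabilities of these events, given the past. For finitely many cells and numbers $\theta_I>0$, successive conditioning gives
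$$E\exp\sum_I\{n_I\log\theta_I-(\theta_I-1)Q_I\}\le1 .$$

Use the cells that meet $[-T^{2\delta},T^{2\delta}]$. Let $z$ vanish elsewhere and take values in $T^{-1}\mathbb Z\cap[-T,T]$. Let each $\theta_I$ be a ratio of integers between $1$ and $T+1$. There are $\exp\{O(T^{3\delta}/h)\}$ such choices. By Markov's inequality, with overwhelming probability the sum in the exponent is $O(T^{3\delta}/h)$ for all of them.

Take $z=\widehat m$ and $\theta_I=(n_I+1)/(\lceil Q_I\rceil+1)$. We use the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. The rounding in $\theta_I$ costs $O(\log T)$ per cell, and the remaining cells contribute negligibly. Therefore
$$\sum_I(\sqrt{n_I}-\sqrt{Q_I})^2=\widetilde O(1/h).$$
If $\overline p$ denotes the density equal to $Q_I/(Th)$ on $I$, this gives
$$\|\sqrt{\widehat p_0}-\sqrt{\overline p}\|_2^2=\widetilde O(T^{-2/3}),\qquad\|\sqrt{\widehat p_0}-\sqrt{\overline p}\|_\infty^2=\widetilde O(T^{-1/3}).$$

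Now $\overline p$ is the mean over $t$ of the cell averages of $p(\cdot+d_t)$. Cell averaging moves such a density by at most $h\sqrt J/2$ in Hellinger distance, because the average is one of its values on the cell. By (5.1) and convexity,
$$\|\sqrt{\overline p}-\sqrt p\|_2^2\le C\big(h^2+\langle d_t^2\rangle\big)=\widetilde O(r_0^2).$$
This proves (2.3).

Since $p$ is Hölder continuous, we also have $\|\widehat p_0-p\|_\infty=\widetilde O(T^{-c})$ for some $c>0$. Finally, the residuals are bounded by $C(1+|X_{t-1}|+|X_t|)$, so (5.3) bounds the moments of $\widehat p_0$. Hence the pair is stable. $\square$

*Proof of Theorem 3.2.* (i) *Condition (A3).* Here $r^2=b^4\ge r_0^2$. Put $\eta=|K_b|*(\sqrt{\widehat p_0}-\sqrt p)^2$. By the Cauchy–Schwarz inequality,
$$|K_b*(\widehat p_0-p)|\le2\sqrt{(|K_b|*p)\,\eta}+\eta .$$
On $[-T^\delta,T^\delta]$, the growth condition on $\ell$ gives $|K_b|*p\le Cp$. Outside this interval, $\widetilde p$ vanishes with overwhelming probability and $p$ has negligible mass. Also $\|K_b*p-p\|_1=O(b^4)$. Hence
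$$|\widetilde p-p|\le C\sqrt{p\eta}+\eta_1,\qquad\int(\eta+\eta_1)=\widetilde O(r^2),$$
for some $\eta_1\ge0$.

It follows that both $\widetilde p_-$ and $(\sqrt{\widetilde p_+}-\sqrt p)^2$ are at most $C(\eta+\eta_1)$. This proves (2.3), as well as $\|\widehat p_1-\widetilde p\|_1=\widetilde O(r^2)$. Uniform convergence to $p$ and the moment bounds are inherited from $\widehat p_0$.

For (A3)(ii), apply Lemma 3.1 to $K_b*\Gamma$. Since $\|K_b*\Gamma-\Gamma\|_\infty=O(b)$ and $\|K_b*p'-p'\|_1=O(b^3)$, returning to $\Gamma$ costs $\widetilde O(b^4+bT^{-1/2}+b^3r_0)=\widetilde O(r^2)$.

(ii) *Linearization.* Let $\nu^*$ be the law of $\widehat m(X_0^*)$, so that $\pi^*=\widehat p_1*\nu^*$. Up to $\widetilde O(r^2)$ in $L^1$, we have $\pi^*-\pi=R_1+R_2+R_3+R_4$, where
$$R_1(y)=\int p(y-m)\,d(\pi^*-\pi),\qquad R_2(y)=\int\{p(y-\widehat m)-p(y-m)\}\,d\pi^*,$$
$$R_3=(\widetilde p-p)*\nu,\qquad R_4=(\widetilde p-p)*(\nu^*-\nu).$$
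Put $r_1=r_0^2/b=T^{-529/1050}$. First,
$$\|R_4\|_1\le\|\widetilde p'-p'\|_1\|\widehat m-m\|_{L^1(\pi)}+\|\widetilde p-p\|_1\|\pi^*-\pi\|_1=\widetilde O(r_1).$$

In $R_2$ we may replace $\pi^*$ by $\pi$. The $L^1$ cost is at most $C\int\min(1,|\widehat m-m|)\,|\pi^*-\pi|$, which is $\widetilde O(r^2)$ by the Hellinger bound of Lemma 2.2. Taylor's formula then reduces $R_2(y)$ to $-\int p'(y-m)(\widehat m-m)\,d\pi$, and (A3)(i) applies after centering the weight.

Let $\nu_b=K_b*\nu$. Up to $O(b^4)$, $R_3(y)=\int\nu_b(y-e)(\widehat p_0-p)(e)\,de$. Since $\|\nu_b\|_{BL}=O(1/b)$, Lemma 3.1 applies with error $\widetilde O(r_1)$. The multiples of $\int(\widehat m-m)\,d\pi$ arising in $R_2$ and $R_3$ have coefficients $-\pi'(y)$ and $\pi'(y)+O(b^3)$. They cancel up to $\widetilde O(r_1)$.

Theorem 3.1 applies to $R_1(y)$, with $F_y=p(y-m(X_0))$.

The pointwise remainder bounds are uniform in $y$. On an overwhelming event, the remainders also have polynomially bounded second moments. By Fubini's theorem we may therefore integrate the bounds over $|y|\le T^\delta$. In $L^1[-T^\delta,T^\delta]$ we obtain
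$$\sqrt T(\pi^*-\pi)=T^{-1/2}\sum_t\Lambda_{T,t}+o_P(1),$$
where
$$\Lambda_{T,t}(y)=(D_{\psi_T}G_{F_y})_t+\{\pi'(y)-p'(y-m(X_{t-1}))\}\psi_T(\varepsilon_t)+\nu_b(y-\varepsilon_t)-K_b*\pi(y).$$

(iii) *The limit.* Consider $\Lambda_{T,t}$ in the Hilbert space $L^2((1+y^2)dy)$, which embeds continuously in $L^1$. Davydov's inequality gives $\|G_{F_y}\|_2^2\le C\|F_y\|_4^2\le C\sqrt{\pi(y)}$. Together with (A4) and the moment conditions, this shows that $\Lambda_{T,t}$ converges in mean square in that space. The limit is the same expression with $\psi,\nu,\pi$ in place of $\psi_T,\nu_b,K_b*\pi$.

These are stationary ergodic martingale differences. The central limit theorem in the Hilbert space follows by finite-dimensional approximation. Outside $[-T^\delta,T^\delta]$, the normalized sum has $L^1$ norm $o_P(1)$, and $\pi$ and $\pi^*$ have negligible mass. $\square$

*Proof of Lemma 4.1.* Fix a small $\epsilon>0$, and take $\delta$ much smaller than $\epsilon$. Let $\Sigma_0$ be $\widehat\Sigma$ with $\mu$ in place of $\overline Y$, and put
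$$Z=\sqrt T(\overline Y-\mu),\qquad W=\sqrt T(\Sigma_0-E\Sigma_0),\qquad V=(Z,W).$$

(i) *Cumulants of $V$.* We have $V=T^{-1/2}\sum_tv_t$, where $v_t$ is a centered function of the observations within distance $L+1$ of $t$. Cut time into blocks of length $2L$, and consider the last $\lfloor\log T\rfloor$ observations of each block. The joint law of these end pieces is within $T\beta(L)$ of the product law. Given the end pieces, the stretches between them are independent, and each depends only on its two neighbors.

Make the end pieces independent, and clip the coordinates of $v_t$ at $\pm T^\delta$. This changes the law of $V$, and each of its moments, negligibly. The block sums now have a dependency graph of bounded degree.

For a sum of $N$ real variables bounded by $B_0$, with a dependency graph of maximal degree $D$, Féray, Méliot and Nikeghbali (2016, Chapter 9) proved
$$|\operatorname{cum}_j|\le2^{j-1}j^{j-2}N(D+1)^{j-1}B_0^j .$$
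For the modified $V$ and large $T$, it follows that
$$|\operatorname{cum}_j(z^\top V)|\le j!\,T\,\big(T^{2\delta-1/2}|z|\big)^j,\qquad j\ge2.\tag{5.7}$$
By polarization, this holds for complex $z$ as well. In particular, $V$ and its moments are $\widetilde O(1)$.

(ii) *Stochastic expansion.* With $B=\sum_{|k|\le L}|k|\operatorname{Cov}(Y_0,Y_k)$, we have
$$\widehat\Sigma=\Sigma+T^{-1/2}W-T^{-1}\{B+(2L+1)ZZ^\top\}+\widetilde O(T^{-3/2}).$$
Taylor's formula gives $t_T=\widetilde t+\widetilde O(T^{-3/2})$, where
$$\widetilde t=a^\top Z+T^{-1/2}Q_1(V)+T^{-1}Q_2(V),$$
$$Q_1(V)=\tfrac12Z^\top AZ-\tfrac12(a^\top Z)\big(a^\top Wa+2a^\top\Sigma AZ\big).$$
Here $Q_2$ is an odd cubic polynomial, with coefficients smooth in $(\mu,\Sigma)$ and affine in $(B,L)$. The approximation in (4.1) has a bounded derivative, so it suffices to treat $\widetilde t$.

(iii) *Frequencies $|\xi|\le T^\epsilon$.* Put $c_j(z)=T^{j/2-1}\operatorname{cum}_j(z^\top V)$. By (5.7), for complex $|z|\le T^{2\epsilon}$ the modified $V$ satisfies
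$$Ee^{z^\top V}=e^{c_2(z)/2}\Big\{1+\frac{c_3(z)}{6\sqrt T}+\frac{c_4(z)}{24T}+\frac{c_3(z)^2}{72T}+O(T^{-3/2+C\epsilon})\Big\}.\tag{5.8}$$
We may differentiate this at $z=(i\xi a,0)$, using Cauchy's estimates on a polydisc of radius $T^{-2\epsilon}$. On that polydisc the exponential factor is bounded. Next,
$$Ee^{i\xi\widetilde t}=E\,e^{i\xi a^\top Z}\Big\{1+\frac{i\xi Q_1}{\sqrt T}+\frac{i\xi Q_2}T-\frac{\xi^2Q_1^2}{2T}\Big\}+O(T^{-3/2+C\epsilon}).$$
Up to a negligible term, $\operatorname{Var}(a^\top Z)=1-a^\top Ba/T$. Inserting (5.8) and its derivatives gives
$$Ee^{i\xi\widetilde t}=e^{-\xi^2/2}\big\{1+T^{-1/2}R_1(i\xi)+T^{-1}R_2(i\xi)\big\}+O(T^{-3/2+C\epsilon}).\tag{5.9}$$
By parity, $R_2$ is an even polynomial without constant term.

Both $c_3((a,0))$ and $\operatorname{Cov}(a^\top Z,a^\top Wa)$ equal $\kappa_3+O(1/T)$. We may therefore take
$$R_1(s)=\frac{\kappa_3s^3}6+s\Big\{k_1-\frac{s^2}2\big(\kappa_3+a^\top\Sigma A\Sigma a\big)\Big\}=k_1s+\frac{k_3s^3}6 .$$
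Fourier inversion turns $R_1$ into $q_1$, and $R_2$ into an odd polynomial $q_2$.

In $c_2,c_3,c_4$, the index tuples of diameter exceeding $CL$ contribute negligibly. By stationarity, the rest is a polynomial in moments of products of the $Y_t$ within a window of length $O(L)$. This gives the stated form of $q_2$.

(iv) *Frequencies $|\xi|>T^\epsilon$.* We split off a smooth component and integrate by parts, as Bally and Caramellino (2016) do for independent sums.

At some point $(x_-,x,x_+)$ we have
$$\frac{\partial}{\partial x}\,a^\top\{f(x_-,x)+f(x,x_+)\}\ne0 .$$
Otherwise $a^\top f(x,y)$ would have the form $\phi(y)-\phi(x)+\text{const}$, which forces $a^\top\Sigma a=0$. By (b), we can fix a box on which this derivative has constant sign and is bounded away from zero. Let $\chi$ be a smooth bump density on the middle side of the box, with $\int(\chi^{(j)})^2/\chi<\infty$ for all $j$.

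Consider the times $s=2L,4L,\dots$ below $T$. By (a) and (c), with overwhelming probability at least $cT/L$ of them have $(X_{s-1},X_{s+1})$ in the outer sides of the box. Given the variables at all other times, the $X_s$ are independent. By (c), each of those just counted can be drawn from $\chi$ with a fixed positive probability.

With overwhelming probability, we thus find $n=\lceil T^{1-\epsilon}\rceil$ *free* variables. Given everything else, they have the joint density $\chi_n=\chi^{\otimes n}$. Again with overwhelming probability, the other variables are bounded by $T^\delta$, and $|V|\le T^{1/2-\epsilon+C\delta}$ on the whole support of $\chi_n$. The latter holds because moving one free variable changes $V$ by $O(T^{C\delta-1/2})$.

Put $\partial=n^{-1/2}\sum_{s\ \mathrm{free}}\partial/\partial x_s$ and $\tau=\sqrt{n/T}$. Then $|\partial(a^\top Z)|\ge c\tau$. For $j\ge1$,
$$\partial^j(a^\top Z)=O(\tau),\qquad\partial^jV=O(T^{C\delta}\tau),\qquad\partial^j(\widetilde t-a^\top Z)=O(T^{C\delta-\epsilon}\tau).$$
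Integrating by parts $k$ times gives
$$\Big|\int e^{i\xi\widetilde t}\chi_n\Big|\le C_k(|\xi|\tau)^{-k}\sum_{j\le k}\|\partial^j\chi_n\|_1 .$$

The ratio $\partial^j\chi_n/\chi_n$ is $n^{-j/2}$ times a sum of $n^j$ products of centered factors $(\chi^{(i)}/\chi)(x_s)$. Two products are orthogonal unless they involve the same sites. Hence $\|\partial^j\chi_n\|_1\le C_j$. Since $|\xi|\tau\ge T^{\epsilon/2}$, we conclude that $Ee^{i\xi\widetilde t}$ is negligible, uniformly in $|\xi|>T^\epsilon$.

Now apply Esseen's smoothing inequality with cutoff $T^2$. For $|\xi|\le T^{-2}$, replace the error in (5.9) by the trivial bound $O(|\xi|)$. As $\epsilon$ is arbitrary, (4.1) follows.

(v) *Proof of (4.2).* Clip the $u_t$ at $\pm T^\delta$. This changes the law of $U$, its mean and its covariance with $Z$ negligibly. Append $U$ to $V$. Step (iii) then gives (5.9) for $\widetilde t+U/T$, with the additional term
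$$-T^{-1}\xi^2\operatorname{Cov}(a^\top Z,U)\,e^{-\xi^2/2}.$$
The covariance is $O(1)$, since before clipping $\|U\|_2=\|u\|_2$.

Let $T^\epsilon<|\xi|\le T^{1+\epsilon/4}$, and condition as in step (iv). Then $U$ is a constant plus $U_0=T^{-1/2}\sum_{s\ \mathrm{free}}\eta_s(X_s)$, with centered $|\eta_s|\le4T^\delta$. The $k$th absolute moment of $\xi U_0/T$ is $O(T^{-k(\epsilon/4-\delta)})$. Given $\lambda$, we can therefore replace $e^{i\xi U_0/T}$ by a Taylor polynomial of fixed degree, with error $O(T^{-\lambda})$.

This polynomial has polynomially many terms. Each is polynomially bounded and involves a bounded number of free variables. Fix those variables and integrate by parts in the others. Every term is then negligible. Esseen's inequality with cutoff $T^{1+\epsilon/4}$ yields (4.2). $\square$

*Proof of Theorem 4.1.* A stable pair satisfies condition (a) of Lemma 4.1 by (2.2). It also satisfies (c). Indeed, its stationary density is bounded below on compact sets, and the conditional density of $X_0$ is at least
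$$p_T(x-m_T(X_{-1}))\,p_T(X_1-m_T(x))\big/\|p_T\|_\infty .$$
Theorem 3.1 gives (b) for the bootstrap process. So (4.1) holds for $H_T$ and, with overwhelming probability, for $H_T^*$.

By Theorem 3.1, the coefficients of $q_2^*-q_2$ are $\widetilde O(T^{-1/2})$. Uniformly in $x$, therefore,
$$H_T^*(x)-H_T(x)=T^{-1/2}(q_1^*-q_1)(x)\varphi(x)+\widetilde O(T^{-3/2}).\tag{5.10}$$
Theorem 3.1(ii) and the delta method prove (i). Since $q_1^*-q_1$ is even, (ii) follows too.

For (iii), let $z=\Phi^{-1}(\alpha)$. Let $x_T=z+O(T^{-1/2})$ be the point at which the approximation in (4.1) equals $\alpha$. By Theorem 3.1(ii),
$$\sqrt T(q_1^*-q_1)(z)=U+\widetilde O(T^{-c}),$$
where $c=2\vartheta-1/2>0$ and $U$ is as in Lemma 4.1. Inverting (5.10) gives $x_\alpha^*=x_T-U/T+\widetilde O(T^{-1-c})$. Up to a negligible term, $P(t_T\le x_\alpha^*)$ thus lies between the two numbers
$$P\big(t_T+U/T\le x_T\pm T^{-1-c/2}\big).$$
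By (4.2) and (4.1), both equal $\alpha+O(1/T)$. $\square$

*Proof of Theorem 4.2.* The pairs (4.3) are stable and satisfy (2.3) with $r=T^{-1/2}$. For moderate $F$, Lemma 2.2 gives
$$E_uF-EF=T^{-1/2}E[G_Fu]+\widetilde O(1/T).$$
As in the proof of Theorem 3.1(ii), it follows that $\sqrt T(\kappa_u-\kappa)\to E[G_\kappa u]$. As in (5.10), uniformly in $x$,
$$T\{H_{T,u}(x)-H_T(x)\}\to E[G^xu],\qquad G^x=-\{G_1+G_3(x^2-1)/6\}\varphi(x).\tag{5.11}$$

Since $J<\infty$, the transition densities of (4.3) are differentiable in quadratic mean, with score $u$. The initial laws converge in total variation, by Lemma 2.2. Local asymptotic normality for ergodic Markov chains (Roussas, 1972; see also Koul and Schick, 1997) gives the log-likelihood ratio
$$T^{-1/2}\sum_tu_t-\tfrac12\|u\|_2^2+o_P(1).$$

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a vector parameter with derivatives as in (5.11) and a subconvex loss, it bounds the local asymptotic risk below by that of a centered normal vector. The covariance of this vector is the Gram matrix of the projections of the gradients onto the closure of $\mathcal T$.

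The two components of $\mathcal T$ are orthogonal, and the projection of $G$ is
$$\Gamma_G(\varepsilon_1)+\big(w_G(X_0)-Ew_G(X_0)\big)\ell(\varepsilon_1)/J=D_{\ell/J}G .$$
Apply the theorem to the values of $H_{T,u}$ at finitely many points. Letting these points increase to a dense set gives the lower bound.

For $(\widehat m_1,\widehat p_0)$, (5.10) shows that $T(H_T^*-H_T)(x)$ is asymptotically linear, uniformly in $x$, with influence function $D_{\ell/J}G^x$. By Le Cam's third lemma, its limit under $u$ is shifted by $E[(D_{\ell/J}G^x)u]=E[G^xu]$. In view of (5.11),
$$T(H_T^*-H_{T,u})\Rightarrow\mathbb W_{\ell/J}\quad\text{under every }u\in\mathcal T .$$
This proves equality. The argument for $\kappa^*$ is the same, with $G_\kappa$ in place of $G^x$. $\square$

*Proof of Theorem 4.3.* Let $k=\lfloor(\log T)/3\rfloor$, and consider
$$X_t=m_t+\varepsilon_t,\qquad m_t=\frac1{k\sqrt T}\sum_{1\le i<j\le k}\sin X_{t-i}\,\sin X_{t-j}.$$
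Here $|m_t|\le k/\sqrt T$. Given any past, the next $k$ observations are within $k^2/\sqrt T$ of white noise in total variation. For large $T$, the chain of $k$-vectors thus contracts total variation by a factor $T^{-1/3}$ in every $k$ steps. It has a unique stationary law, and $\beta(n)\le T^{-n/(3k)}\le e^{-n}$.

The conditional density of $X_0$, given the other variables, is proportional to
$$\varphi(x-m_0)\exp\sum_{t=1}^k(m_tX_t-m_t^2/2).$$
The exponential factor tends to one uniformly when $|X_t|\le T^{1/4}$ for $1\le t\le k$. Conditions (a) and (c) of Lemma 4.1 follow.

To compute moments in a window of length $O(L)$, start the process from white noise $L$ steps earlier. This causes a negligible error. Its density relative to white noise is then $1+\sum_tm_tX_t+\widetilde O(1/T)$ in $L^2$. Each term of the sum is odd in three distinct variables, and $E[\varepsilon_1\sin\varepsilon_1]=e^{-1/2}$. Consequently $\mu=\widetilde O(1/T)$, $\Sigma=1+\widetilde O(1/T)$, and
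$$\kappa_3=6\binom k2\frac{e^{-1}}{k\sqrt T}+\widetilde O(1/T)\sim\frac{\log T}{e\sqrt T}.$$
Since $q_2(0)=0$, (4.1) gives
$$H_T(0)=\frac12+\frac{\kappa_3\varphi(0)}{6\sqrt T}+\widetilde O(T^{-3/2}).$$
For white noise, $\kappa_3=0$. So the two values of $H_T(0)$ differ by more than $2c(\log T)/T$, for some $c>0$.

Under white noise, the terms of $m_t$ are orthogonal. If both processes start from the same white noise block, the Kullback–Leibler divergence of white noise from the autoregression is $\frac12\sum_tEm_t^2\le1/4$. The stationary initial block is within $o(1)$ of white noise in total variation. By Pinsker's inequality, the probabilities of any event under the two processes differ by at most $1/2$ for large $T$.

The events that $\widehat H_T(0)$ lies within $c(\log T)/T$ of the two respective values are disjoint. Hence one of them fails with probability at least $1/4$ under its own process. $\square$
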